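# A Multiplicative Lower Bound for Approximating Single-Source Shortest Paths in Distributed Networks and Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Henzinger, Krinninger, and Nanongkai showed that $(1+o(1))$-approximate single-source shortest paths can be computed in $n^{1/2+o(1)}+D^{1+o(1)}$ rounds on weighted undirected networks with $n$ nodes and hop diameter $D$ (the CONGEST model). Later work reduced this to $(\sqrt n+D)\,\epsilon^{-O(1)}\operatorname{polylog} n$ rounds for ratio $1+\epsilon$. We prove that an overhead in $1/\epsilon$ and an overhead in $\log n$ are both necessary, and that they multiply.

For $1/\log\log n\le\epsilon\le1/4$, every randomized $(1+\epsilon)$-approximation algorithm needs
$$\Omega\Big(\frac1\epsilon\cdot\frac{\log n}{\log\log n}\cdot(\sqrt n+D)\Big)$$
rounds on some networks with $D=\Theta(\sqrt n)$. For $1/\operatorname{polylog} n\le\epsilon\le1/4$, the overhead on such networks is $\Omega(\epsilon^{-1}\log^{1-\gamma}n)$ for every constant $\gamma>0$. We also show that no $5/4$-approximation algorithm runs in $n^{1/2+o(1)}+O(D)$ rounds on all networks.

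In the same ranges of $\epsilon$, these overheads are lower bounds on the number of semi-streaming passes and of broadcast congested clique rounds for weighted undirected graphs. The streaming bound improves the $\Omega(\log n/\log\log n)$ bound of Assadi, Hoppenworth, and Sundaresan, and shows that the exponent of $1/\epsilon$ in their algorithm is optimal.

## 1 Introduction

In the CONGEST model, the nodes of a weighted network compute in synchronous rounds and send $O(\log n)$ bits over each edge per round. Many global problems in this model have complexity close to $\sqrt n+D$, where $n$ is the number of nodes and $D$ is the diameter with weights ignored. A minimum spanning tree, for instance, can be found in $O(\sqrt n\log^*n+D)$ rounds [KP98].

This paper is about approximating *single-source shortest paths* (SSSP), where every node has to estimate its distance from a source. A lower bound of $\tilde\Omega(\sqrt n)+\Omega(D)$ holds for every polynomial ratio [Elk06, DHK+12]. Henzinger, Krinninger, and Nanongkai [HKN16] came within subpolynomial factors of it. Their deterministic algorithm has ratio $1+1/\operatorname{polylog} n$ and takes $n^{1/2+o(1)}+D^{1+o(1)}$ rounds. They also gave a streaming algorithm with $n^{o(1)}$ passes and $n^{1+o(1)}$ space, and asked whether the subpolynomial factors can be removed. Becker et al. [BFKL21] replaced them by $\epsilon^{-O(1)}\operatorname{polylog} n$ for ratio $1+\epsilon$.

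How much of the remaining overhead is necessary? In the CONGEST model, we know of no earlier bound that excludes a $(1+o(1))$-approximation in $O(\sqrt n+D)$ rounds. More is known for streams. Assadi, Hoppenworth, and Sundaresan [AHS25] gave an algorithm with $O(k^2/\epsilon)$ passes and $O(\epsilon^{-1}kn^{1+1/k}\log n)$ words of space. Extending Guruswami and Onak [GO16], they also proved that every constant-factor approximation in $\tilde O(n)$ space needs $\Omega(\log n/\log\log n)$ passes. That lower bound does not grow as $\epsilon$ shrinks.

### 1.1 Our Results

Our bounds have a trade-off parameter $k$. Fix an integer $A\ge1$ and put $\lambda=\min\{k,(\log n)/k\}$. We call $(n,k,\epsilon)$ *$A$-admissible* if
$$k\le\frac{\log n}{\log\log n}\qquad\text{and}\qquad\lambda^{-A}\le\epsilon\le\frac14 .$$
All our lower bounds assume admissible parameters with $\lambda$ larger than a constant depending on $A$. The hidden constants depend on $A$, but not on $n$, $k$, $\epsilon$, or $D$.

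Our main result (Theorem 5.2) is that, for $5\le D\le n^{1/2+1/k}$, a randomized $(1+\epsilon)$-approximation requires
$$\Omega(kD/\epsilon)$$
rounds, even for the distance between two given nodes. Three choices of $k$ are of particular interest.

1. Let $k=\log n/\log\log n$ and $D=\Theta(\sqrt n)$. For $1/\log\log n\le\epsilon\le1/4$, the overhead over $\sqrt n+D$ is $\Omega(\epsilon^{-1}\log n/\log\log n)$. Approximate SSSP is therefore asymptotically harder than minimum spanning tree.
2. Let $k=\log^{1-\gamma}n$ for a constant $0<\gamma\le1/2$, and $D=\Theta(\sqrt n)$. For $1/\operatorname{polylog} n\le\epsilon\le1/4$, the overhead is $\Omega(\epsilon^{-1}\log^{1-\gamma}n)$. At the accuracy $\epsilon=1/\log n$ used in [HKN16], this is $\Omega(\log^{2-\gamma}n)$.
3. Let $k$ be an arbitrarily large constant and $D=\lfloor n^{1/2+1/k}\rfloor$. It follows that the term $D^{1+o(1)}$ in [HKN16] cannot be replaced by $O(D)$, even with randomization and ratio $5/4$.

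We also prove that $\Omega(k/\epsilon)$ passes are needed with $n^{1+1/k}$ words of space, and $\Omega(k/\epsilon)$ rounds in the broadcast congested clique (Theorems 6.1 and 6.2). The streaming instances are undirected and have two edge weights, $1$ and $\Theta(k)$.

For admissible parameters, the algorithm of [AHS25] uses $n^{1+O(1/k)}$ space and $O(k^2/\epsilon)$ passes. Appendix A records that, combined with [HKN16], it takes $O(k^2D/\epsilon)+n^{1/2+1/(2k)}\operatorname{poly}(\epsilon^{-1}\log n)$ rounds in the CONGEST model. A factor of $k$ thus separates our bounds from the pass count and from the coefficient of $D$. The exponent of $1/\epsilon$ is settled: by the second choice above, no overhead of the form $\epsilon^{-1+\gamma}\operatorname{polylog} n$ with constant $\gamma>0$ is possible in either model.

### 1.2 Overview of Techniques

All three results follow from a bound on the number of messages in a two-party protocol. We build a gadget, called a *lock*, that has length $O(k)$, costs an extra $\Omega(k)$ to cross when it is closed, and takes $\Omega(k)$ messages to evaluate. We can afford $\Theta(1/\epsilon)$ locks along a path. Placing them in series gives nothing, because the players would evaluate them all at once. The task is to force the players to evaluate them one after another.

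#### 1.2.1 Locks That Cannot Be Prepared

The middle of a lock is a *maze*, a random layered graph that may contain a planted path between two terminals. Such graphs underlie the bounds of [GO16, AHS25]. We hide each terminal in a *gate*, a set intersection instance about as large as a layer of the maze. Hiding pointers by set intersection is an idea of Assadi, Chen, and Khanna [ACK19].

Many locks share one maze, each with its own gates. Until the players know which lock matters, there are too many gates to solve. Until they have solved the gates, they do not know which part of the maze to explore. Gate edges are heavy and maze edges are light, so that the sharing creates no cheap detours.

#### 1.2.2 Ordering the Locks

We combine locks by formulas of the form $\bigvee_u(F_u\wedge\bigvee_xF_{u,x})$ in which at most one $F_u$ is true. The subformulas $F_{u,x}$ for different $u$ use nearly the same nodes, and a path must cross $F_u$ both before and after them. Strict convexity prevents it from mixing different values of $u$, as in the constructions of Behrend, Ruzsa and Szemerédi, and Hesse [Beh46, RS78, Hes03].

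Guarding a hidden choice on both sides appears in [AR20, CKP+21, AS23], and nested Ruzsa–Szemerédi graphs appear in [AKNS24, LNNS26]. Our recursion multiplies the number of sequential evaluations by $c$ and the length by $2c-1$, as does Bennett's reversible simulation [Ben89].

#### 1.2.3 Adding Up the Errors

We plant the relevant path in $\Theta(k/\epsilon)$ steps and show that one message uncovers at most one step. The argument combines round-by-round reasoning for pointer chasing [NW93] with conditional information as in [BJKS04]. We cannot afford to lose a constant factor per message, so we arrange the induction to make the errors additive.

### 1.3 Organization

Section 2 fixes the models. Section 3 constructs the graphs and proves the distance gap. Section 4 proves the communication bound. Section 5 transfers it to the CONGEST model, and Section 6 to the other two models.

## 2 Preliminaries

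### 2.1 Notation

Graphs are undirected, with positive, polynomially bounded integer weights. We write $[a]=\{1,\dots,a\}$, $|v|$ for the Euclidean norm, and $\mathrm{TV}$ for total variation distance. Logarithms are binary. Throughout, $\Gamma=n^{1/k}$. Admissible parameters satisfy
$$\Gamma\ge\log n\ge k\qquad\text{and}\qquad\Gamma\ge2^\lambda .$$
We take $\lambda$ sufficiently large in terms of $A$ without further mention.

### 2.2 Models and Problem Formulation

In the CONGEST model, a node initially knows its identifier, its neighbors, and the weights of its edges. Our lower bounds allow shared randomness and knowledge of $n$ and of the diameter bound. For two given nodes $s,s'$, the node $s'$ must output a number between $\operatorname{dist}(s,s')$ and $(1+\epsilon)\operatorname{dist}(s,s')$ with probability at least $2/3$.

In a two-party protocol, Alice and Bob send messages in a fixed order, and the transcript determines the answer.

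### 2.3 Toolkit

We use three standard facts.

- **Rectangle property.** In a private-coin protocol, the probability of a transcript prefix $\pi$ on input $(X,Y)$ is $\alpha_\pi(X)\beta_\pi(Y)$. Alice's messages change only $\alpha$, and Bob's change only $\beta$.
- **Monotonicity.** If $Z$ and $Z'$ are independent given $W$, then $I(\Pi;Z\mid W)\le I(\Pi;Z\mid W,Z')$.
- **Pinsker's inequality.** Let $\Pi(W,Z)$ be the law of $\Pi$ given $(W,Z)$, and let $Z'$ be an independent copy of $Z$ given $W$. Then $\mathbb E\,\mathrm{TV}(\Pi(W,Z),\Pi(W,Z'))\le\sqrt{2I(\Pi;Z\mid W)}$.

## 3 Construction of the Hard Graphs

Fix $A$-admissible $(n,k,\epsilon)$. We use the following parameters.

| Parameters | Role |
|---|---|
| $J=5A$, $\ c=\max\{1,\lfloor(4\epsilon)^{-1/J}/2\rfloor\}$ | levels and arity of the recursion |
| $S=\lfloor\lambda^{1/4}\rfloor$ | bound on the nesting depth |
| $d=20S$, $\ m=\lceil\Gamma^{1/S}\rceil$, $\ \mathcal U=\{0,\dots,m-1\}^d$, $\ t=m^d$ | index set and its size |
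| $b=9dm$, $\ Q=(7b)^d\cdot7b^2$ | scaling per unit of depth |
| $g=\lfloor k/1000\rfloor$, $\ q=2g-2$, $\ H=2q$ | steps per lock, links per maze, heavy weight |
| $N=2g(2c-1)^J$, $\ \sigma=10^4N^3$ | number of special pairs, gate alphabet size |
| $Z=4^{d+1}Q^SN\sigma$, $\ w=\lfloor n/Z\rfloor$, $\ w_a=wt^{S-a}$ | $w_a$ is the maze width at depth $a$ |

Since $c\le\lambda^{1/5}$, we have $(c-1)J\le S$, and hence $(2c-1)^J\le3^S$. The choice of $c$ gives
$$4\epsilon(2c-1)^J\le1\qquad\text{and}\qquad c^J\ge4^{-J-1}/\epsilon. \tag{1}$$
We also have $\Gamma^{20}\le t\le\Gamma^{21}$ and $Q\le t\,m^2(63d)^{d+2}$. As $m^{2S}=t^{0.1}$, it follows that
$$Z\le2^{O(S^3)}N^4\,t^{S+0.1}. \tag{2}$$
Every factor $2^{O(S^3)}$ is at most $\Gamma$, because $S^3\le\lambda^{3/4}$. Using $S\le k^{1/4}$, we get $Z\le t^{3S}\le n^{0.1}$ and $w\ge n^{0.9}/2$.

### 3.1 The Formula

Let $T_0$ be a single leaf. Obtain the binary tree $T_j$ from $c$ copies of $T_{j-1}$ by nesting them to the right:
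$$T_j=(T_{j-1},(T_{j-1},\dots,(T_{j-1},T_{j-1})\dots)).$$
For $c=1$ this means $T_j=T_{j-1}$. The tree $T_J$ has depth at most $S$. We number its leaves $1,\dots,c^J$ from left to right, and call its vertices *types*.

An *instance* of a leaf type is a Boolean variable. An instance $F$ of a type $\tau$ with children $(\tau_0,\tau_1)$ is a formula
$$F=\bigvee_{u\in\mathcal U}\Big(F_u\wedge\bigvee_{x\in\mathcal U}F_{u,x}\Big),$$
where the $F_u$ have type $\tau_0$, the $F_{u,x}$ have type $\tau_1$, and all of them use disjoint variables. We fix one instance of the root type.

A *labeling* gives each leaf instance a *progress* in $\{0,\dots,g\}$. A leaf instance is true if and only if its progress is $g$. A labeling is *unambiguous* if every internal instance $F$ has at most one true child $F_u$.

### 3.2 Packing the Formula

The graph is divided into nested *slots*. The root slot has the root type. A slot of an internal type $\tau$ contains three consecutive slots, of types $\tau_0,\tau_1,\tau_0$. There are $(2c-1)^J$ leaf slots.

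Every slot has its own entry layer and exit layer. Their nodes are named by a *position* in $\mathbb Z^d$ and an *energy* in $\mathbb Z$. A slot contains *copies* of instances of its type. A copy has a triple $(p,v,h)$, where $v\in\mathbb Z^d$ is its *velocity*. Its entry is the node $(p,h)$ and its exit is the node $(p+v,h+|v|^2)$. Nodes with the same name in the same layer are identical.

The root slot contains one copy, with triple $(0,0,0)$. Its entry is $s$ and its exit is $s'$. For a copy of an internal instance $F$ with triple $(p,v,h)$, write
$$[j,o,\eta]=\big(7bp+jbv+o,\ \ 7b^2h+jb^2|v|^2+2b\langle v,o\rangle+\eta\big).$$
For all $u,x\in\mathcal U$, this copy has the following child copies.

| Subslot | Instance | Entry | Exit | Velocity |
|---|---|---|---|---|
| first | $F_u$ | $[1,u,0]$ | $[2,u,0]$ | $bv$ |
| second | $F_{u,x}$ | $[3,x,2\langle u,x\rangle]$ | $[4,x+u,2\langle u,x\rangle+\lvert u\rvert^2]$ | $bv+u$ |
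| third | $F_u$ | $[5,u,0]$ | $[6,u,0]$ | $bv$ |

It also has four kinds of *connectors*, which are edges of weight $H$. They join

- the entry of $F$ to the entry of the first $F_u$;
- the exit of the first $F_u$ to the entry of $F_{u,x}$;
- the exit of $F_{u,x}$ to the entry of the last $F_u$;
- the exit of the last $F_u$ to the exit of $F$.

If we multiply positions by $7b$ and energies by $7b^2$, the entry and exit of $F$ become $[0,0,0]$ and $[7,0,0]$.

**Lemma 3.1.**

1. *Different copies in a slot have different triples.*
2. *At depth $a$, all entries and exits have positions in $[0,(7b)^a)^d$ and energies in $[0,(7b^2)^a)$.*
3. *Let two copies in a slot have the same velocity and different entry positions. Take a descendant of each in a common leaf slot. Then the two descendants have different values of $p+v/2$.*

*Proof.* (1) Reducing a child's entry position and velocity modulo $b$ recovers its indices. The table then determines the parent's triple. Apply induction.

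(2) All quantities are nonnegative, so it suffices to bound exits, which we do by induction. In each coordinate, a child's exit position is less than $7b(p+v)+2m<7b(p+v+1)$. We have $2b\langle v,o\rangle\le b^2|v|^2+|o|^2$ and $|o|^2+\eta\le7dm^2<7b^2$. Hence its exit energy is less than $7b^2(h+|v|^2+1)$.

(3) Fix a leaf slot $a$ levels below the given slot. We claim that there is $\vartheta\in[0,1]$, depending only on the two slots, such that every descendant $(p^*,v^*,h^*)$ of a copy $(p,v,h)$ in that leaf slot satisfies
$$(p^*+v^*/2)/(7b)^a\in p+\vartheta v+[0,1)^d .$$
For $a=0$ take $\vartheta=1/2$. Otherwise let the claim hold with $\vartheta'$ for the child $(p',v',h')$, whose entry is $[j,\cdot,\cdot]$. By the table,
$$p'+\vartheta'v'\in7bp+(j+\vartheta')bv+[0,2m-2]^d.$$
Dividing by $7b$ proves the claim with $\vartheta=(j+\vartheta')/7$. The cubes belonging to the two given copies are disjoint. ∎

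### 3.3 Locks

A copy in a leaf slot is a *lock*. There are at most $3^St^{2S}\le n^{0.1}$ locks. For a lock $(p,v,h)$ at depth $a$, put
$$\chi_j=(4p+jv,\ 4h+j|v|^2),\qquad j=1,2,3.$$
The input consists of the values of *cells*. Each cell is held by one player and creates one edge.

**Mazes.** The slot has one maze for each value of $\chi_2$, shared by all its locks with that value. A maze has layers $V_0,M_1,V_1,\dots,M_q,V_q$, each identified with $[w_a]$. In *link* $i\in[q]$, Alice has $t$ cells for each node of $V_{i-1}$, and Bob has $t$ cells for each node of $V_i$. The value of such a cell is a node of $M_i$. The cell joins its own node to that node by an edge of weight $1$.

**Gates.** Each lock has an entry gate and an exit gate. For every $z\in[w_a]$, a gate has a *couple*, consisting of one cell of Alice and one of Bob, with values $y,y'\in[\sigma]$. The slot has one layer of nodes $(\chi_1,z,y)$ and one layer of nodes $(\chi_3,z,y)$. Gate edges have weight $H$.

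- In the entry gate, Alice joins the lock's entry to $(\chi_1,z,y)$. Bob joins $(\chi_1,z,y')$ to $z\in V_0$ in the lock's maze.
- In the exit gate, Alice joins $z\in V_q$ in the lock's maze to $(\chi_3,z,y)$. Bob joins $(\chi_3,z,y')$ to the lock's exit.

We give all connectors to Alice and discard repeated edges. The players' edges lie between different pairs of layers, so their edge sets are disjoint.

By Lemma 3.1(2), each $\chi_j$ takes at most $4^{d+1}Q^a$ values. A leaf slot therefore has at most $4^{d+1}Q^Sw(2\sigma+2q+1)$ inner nodes. Entry and exit layers contribute at most $4Q^S$ further nodes per leaf slot. The total is at most $Zw\le n$, and we add isolated nodes to reach $n$.

The layers have heights such that the weight of every edge is the height difference of its ends. A leaf slot has height $5H$. An internal slot has height $4H$ plus the heights of its three subslots. Thus $s'$ lies above $s$ by
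$$L=\big(7(2c-1)^J-2\big)H,\qquad\text{and}\qquad\epsilon L\le7H/4\ \text{ by (1)}. \tag{3}$$

**Routes.** Every lock independently chooses a random *route*. It picks uniform nodes $z_i\in V_i$ for $0\le i\le q$. In each link $i$ it picks a uniform cell of Alice at $z_{i-1}$ and a uniform cell of Bob at $z_i$. These two cells form the *pair* of link $i$. The entry couple at $z_0$ and the exit couple at $z_q$ are two more pairs.

We divide the $2g$ pairs into $g$ *steps*, working inward from both ends. Step $1$ consists of the two gate pairs. Step $i\ge2$ consists of the pairs of links $i-1$ and $q+2-i$.

**Inputs.** For a set $P$ of disjoint pairs, the distribution $\mathcal D_P$ makes the following independent choices.

- The two cells of each pair in $P$ receive a common uniform value. We call these pairs *planted*.
- Each couple outside $P$ receives two uniformly random distinct values.
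- Each remaining cell receives a uniform value.

Given a labeling and the routes, let $P$ contain the first $i$ steps of every lock whose instance has progress $i$. If the routes in each maze are node-disjoint, we draw the input from $\mathcal D_P$. Otherwise we draw it from $\mathcal D_\emptyset$.

### 3.4 The Distance Gap

Call the outcome *clean* if the routes in each maze are node-disjoint, and no false lock has a path of fewer than $3H$ edges from its $z_0$ to its $z_q$ inside its maze.

**Lemma 3.2.** *For every labeling, the outcome is clean with probability at least $0.99$.*

*Proof.* The probability that some two routes meet is at most $n^{0.2}(q+1)/w$. Fix disjoint routes and a false lock. Divide the nodes of $V_0\cup\dots\cup V_q$ in its maze into *groups*, by merging the two nodes of every planted link pair. A group has at most $2t(q+1)$ value variables, where a planted pair counts as one variable. All these variables are independent and uniform. The nodes $z_0$ and $z_q$ lie in different groups.

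A path with fewer than $3H=6q$ edges gives a simple alternating path of groups and $M$-nodes, with $\ell<3q$ nodes of the latter kind. This requires $\ell$ equalities among $2\ell$ distinct variables. The probability that such a path exists is at most
$$\sum_{1\le\ell<3q}\big((q+1)w_a\big)^{\ell-1}\big(2t(q+1)\big)^{2\ell}w_a^{-\ell}\le\frac{t^{10q}}w\le\frac{n^{0.42}}w .$$
A union bound over the locks finishes the proof. ∎

**Lemma 3.3.** *Let the labeling be unambiguous and the outcome clean. If the root instance is true, then $\operatorname{dist}(s,s')=L$. Otherwise $\operatorname{dist}(s,s')\ge L+2H$.*

*Proof.* A true lock has an ascending path from entry to exit along its route. By induction, so does every true copy. This proves the first statement.

Call a path *tame* if it descends along no edge of weight $H$ and along fewer than $H$ edges of weight $1$. An $s$–$s'$ path of weight less than $L+2H$ is tame. It therefore suffices to prove the following by induction over slots.

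> If a tame path crosses a slot from the entry node $(p,h)$ to the exit node $(p+v,h')$, then $h'-h\ge|v|^2$. If equality holds, the slot contains a true copy with triple $(p,v,h)$.

*Leaf slots.* The path uses four gate edges, created by locks with velocities $v_1,\dots,v_4$. Summing the changes in the node names gives $4v=\sum v_i$ and $4(h'-h)=\sum|v_i|^2$. Convexity gives the inequality.

In case of equality, all $v_i$ equal $v$. The four locks then have the triple $(p,v,h)$, so they coincide. The path can cross this lock's gates only at couples with equal values. Hence it enters the maze at $z_0$ and leaves it at $z_q$. In between it uses fewer than $3H$ edges, so the lock is true.

*Internal slots.* Scale the two end nodes to the units of the subslots. The path has seven parts, alternately connectors and crossings of subslots. Let $\Delta_1,\dots,\Delta_7$ be their changes in position, so that $\sum\Delta_j=7bv$.

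By induction, a crossing increases the energy by at least $|\Delta_j|^2$. A connector from $[j-1,o,\eta]$ to $[j,o',\eta']$ increases it by exactly $|\Delta_j|^2-|o'-o|^2+\eta'-\eta$. For the four kinds of connectors, this falls short of $|\Delta_j|^2$ by at most $dm^2$, $dm^2$, $4dm^2$, and $dm^2$. Therefore
$$7b^2\big(h'-h-|v|^2\big)\ge\sum_j|\Delta_j-bv|^2-7dm^2. \tag{4}$$
Since $dm^2<b^2$, the integer $h'-h-|v|^2$ is nonnegative.

Suppose that it is zero. We first show that the four connectors belong to one copy. By (4) and Cauchy–Schwarz, the position after $j$ parts is within $7\sqrt d\,m$ of $7bp+jbv$.

Let the $i$th connector belong to the copy $(p_i,v_i,h_i)$. Its ends have positions $b(7p_i+jv_i)+o$ for two consecutive values of $j$, with offsets $o\in[0,2m)^d$. As $b\ge7\sqrt d\,m+2m$, we get $7p_i+jv_i=7p+jv$ for both values. Thus $p_i=p$ and $v_i=v$.

Now let connector $i$ end with offsets $(o,\eta)$, and let connector $i+1$ begin with offsets $(o',\eta')$. The inductive inequality for the crossing between them simplifies to
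$$7b^2(h_{i+1}-h_i)+\eta'-\eta\ge|o'-o|^2. \tag{5}$$
Since $0\le\eta,\eta'\le3dm^2$, it implies $h_{i+1}\ge h_i$. But $h_1=h_4=h$. So all four connectors belong to the copy $(p,v,h)$. Let $F$ be its instance.

For the first and third crossings, (5) reads $0\ge|o'-o|^2$ and must be an equality. By induction and Lemma 3.1(1), these crossings connect the entry and exit of true children $F_u$ and $F_{u'}$. Unambiguity gives $u=u'$. For the second crossing, (5) now reads
$$2\langle u,x'-x\rangle+|u|^2\ge|u+x'-x|^2 .$$
This forces $x'=x$ and equality. Hence $F_{u,x}$ is true, and so is $F$. ∎

## 4 The Communication Lower Bound

Section 4.1 gives a general lemma about planting equalities block by block. Section 4.2 chooses a random labeling under which the cells of later blocks are hard to locate. Section 4.3 combines the two.

### 4.1 One Block per Message

Let Alice hold $X=(X_1,\dots,X_{r+1})$ and Bob hold $Y=(Y_1,\dots,Y_{r+1})$, where $X_i$ and $Y_i$ range over the same finite set. In the distribution $\mathcal H_i$, the blocks $(X_j,Y_j)$ are independent. For $j\le i$, $X_j=Y_j$ is uniform. For $j>i$, $X_j$ and $Y_j$ are independent and uniform.

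Consider a private-coin protocol with $r$ messages, and write $\Pi(X,Y)$ for the law of its transcript. For $i\in[r]$, draw $(X,Y)$ from $\mathcal H_{i-1}$ and obtain $(X',Y')$ by resampling all blocks after the $i$th. Put
$$\theta_i=\mathbb E\,\mathrm{TV}\big(\Pi(X,Y),\Pi(X',Y')\big).$$

**Lemma 4.1.** *For every $\delta>0$, the transcripts under $\mathcal H_r$ and $\mathcal H_{r+1}$ are at total variation distance at most $4(r+1)\delta+\frac2\delta\sum_i\theta_i$.*

*Proof.* A *state* $\omega$ at time $i$ consists of the first $i$ messages and the common values of the first $i$ blocks. Under $\mathcal H_i$ and given $\omega$, the vectors $X_{>i}$ and $Y_{>i}$ are independent by the rectangle property. Let $f_\omega$ and $f'_\omega$ be their densities with respect to the uniform distribution. Call $\omega$ *flat* if both laws are within distance $\delta$ of uniform. Let $\varphi_i$ be the probability under $\mathcal H_i$ that the state at time $i$ is not flat. Then $\varphi_0=0$.

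Suppose that $(X_{>i},Y_{>i})$ is instead drawn from any coupling $\nu$ with uniform marginals. By the rectangle property, $(\omega,X_{>i},Y_{>i})$ then has the law $\mathcal H_i(\omega)\,\nu(x,y)f_\omega(x)f'_\omega(y)$. Let $M$ be the measure $\mathcal H_i(\omega)\nu(x,y)$ restricted to flat states. Its mass is $1-\varphi_i$. Since $(1-ff')^+\le(1-f)^++(1-f')^+$, every function $\psi$ with values in $[0,1]$ satisfies
$$\mathbb E\,\psi\ge\int\psi\,dM-2\delta. \tag{6}$$

We now pass from time $i-1$ to time $i$. By symmetry, let Alice send message $i$, and let $\pi$ be the resulting prefix. Say that *Alice fails* if $\alpha_\pi(X_{\le i},\cdot)$, normalized to a distribution, is farther than $\delta$ from uniform. Define Bob's failure in the same way.

Let $a(\omega,X_{\ge i})$ be the probability that Alice fails, given the state $\omega$ at time $i-1$ and her input. Bob's failure does not depend on message $i$, so it has an indicator $a'(\omega,Y_{\ge i})$. Set both functions to zero where they are undefined.

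Under $\mathcal H_{i-1}$, the normalized $\alpha_\pi(X_{\le i},\cdot)$ is the law of $X_{>i}$ given $(\pi,X_{\le i},Y_{\le i})$. By convexity and data processing, its expected distance from uniform is at most $\theta_i$. The same holds for Bob. So under $\mathcal H_{i-1}$, each player fails with probability at most $\theta_i/\delta$.

Take $M$ at time $i-1$, with the coupling prescribed by $\mathcal H_i$. Each of $a,a'$ depends on the input of only one player. On a flat state, replacing that player's conditional law by the uniform law changes the expectation by at most $\delta$. Thus $\int a\,dM$ and $\int a'\,dM$ are both at most $\theta_i/\delta+\delta$. By (6),
$$1-\varphi_i=\mathbb E_{\mathcal H_i}[(1-a)(1-a')]\ge\int(1-a-a')\,dM-2\delta\ge1-\varphi_{i-1}-4\delta-2\theta_i/\delta .$$

Finally, let $\mathcal E$ be a set of transcripts. Apply (6) at time $r$ to $\mathcal E$ under $\mathcal H_r$, and to its complement under $\mathcal H_{r+1}$. The two probabilities sum to at least $1-\varphi_r-4\delta$. The distance is therefore at most $\varphi_r+4\delta$. ∎

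### 4.2 Hiding the Special Locks

For a type $\tau$, let $g_\tau$ be $g$ times the number of leaves below it. We define distributions $\mu_{\tau,j}$ for $0\le j\le g_\tau$, and a *background* distribution $\bar\mu_\tau$, on the labelings of an instance of type $\tau$.

For a leaf type, $\mu_{\tau,j}$ gives progress $j$. The background gives progress $0$ with probability $1/2$, and otherwise a uniform progress in $[g-1]$.

For an internal type, the children are labeled independently from their backgrounds, with the following exceptions.

- In $\mu_{\tau,j}$, choose $u,x$ uniformly. Label $F_u$ from $\mu_{\tau_0,\min\{j,g_{\tau_0}\}}$ and $F_{u,x}$ from $\mu_{\tau_1,\max\{j-g_{\tau_0},0\}}$.
- In $\bar\mu_\tau$, make no exception with probability $1/2$. Otherwise choose $u$ uniformly and label $F_u$ from $\mu_{\tau_0,g_{\tau_0}}$.

By induction, all these labelings are unambiguous. The instance is true under $\mu_{\tau,g_\tau}$ and false under all the other distributions.

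At the root, we use the same random choices and the same routes for all $j$. The choices select one *special* instance of each leaf type. In the $j$th labeling, the special instance of leaf $e$ has progress $j-(e-1)g$, truncated to $[0,g]$. No other progress depends on $j$.

Put $r=gc^J-1$, and let $P_j$ be the set of pairs prescribed by the $j$th labeling, for $0\le j\le r+1$. Then
$$P_j=P_0\cup E_1\cup\dots\cup E_j,$$
where the *block* $E_{(e-1)g+i}$ consists of step $i$ of all locks of the special instance of leaf $e$. The blocks contain $N$ pairs in total. We call these pairs and their cells *special*.

The *time* of a cell is the index of the only block that could contain it. It is determined by the cell's slot and its gate or link. Each of the $2N$ special cells has a *role*, which specifies its leaf slot, its step, one of the two pairs of that step, and its player.

**Lemma 4.2.** *Fix $j$ and a role with time at least $j+2$. Let $\kappa$ be the random cell in this role. For every set $P$ of pairs, let $\iota_P$ be a nonnegative function on cells with sum at most $C$. Then*
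$$\mathbb E\sqrt{\iota_{P_j}(\kappa)}\le\sqrt{\frac{2g\,12^S\,C}{w\,t^{S+1}}} .$$

*Proof.* We compare the experiment with a reference experiment in which $\kappa$ is spread over many cells.

*Comparing the labelings.* For $i<g_\tau$, let $\ell_{\tau,i}$ be the density of $\mu_{\tau,i}$ with respect to $\bar\mu_\tau$. Let $K_{\tau,i}$ be its second moment under $\bar\mu_\tau$. For a leaf type, $K_{\tau,0}=2$ and $K_{\tau,i}\le2g$.

We claim that $K_{\tau,i}\le6$ for internal types. Write $\ell_0,\ell_1,K_0,K_1$ for the corresponding quantities of the children. By induction $K_0,K_1\le t$.

If $i<g_{\tau_0}$, the density vanishes when some $F_u$ is true. Otherwise it equals $2t^{-2}\sum_{u,x}\ell_0(F_u)\ell_1(F_{u,x})$. Expanding the square gives
$$K_{\tau,i}\le2\big(1+K_0/t+K_0K_1/t^2\big)\le6.$$
If $i\ge g_{\tau_0}$, the density vanishes unless some $F_u$ is true. In that case it equals $2t^{-1}\sum_x\ell_1(F_{u,x})$, which gives $K_{\tau,i}\le2(1+K_1/t)\le4$.

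*The reference experiment.* Let $e$ be the leaf type of the role, and $a$ its depth. In the $j$th labeling, the special instance of $e$ is false. Consider the path from the root of $T_J$ to $e$. Call a right turn on this path *exposed* if, in the $j$th labeling, all special instances of leaves below the left child are true. Otherwise call it *hidden*. This depends only on $j$ and $e$.

Draw a labeling $\Lambda$ from the background distribution of the root. Choose an instance $F^*$ of type $e$ by walking down the formula as follows.

- At a left turn, choose $u$ uniformly.
- At a hidden right turn, choose $u$ and $x$ uniformly.
- At an exposed right turn, take the $u$ for which $F_u$ is true ($u=0$ if there is none), and choose $x$ uniformly.

Choose the routes as before. They determine a set $P$ from $\Lambda$, and a cell $\kappa$ from $F^*$ and the role.

Let $\ell^*$ be the density of the real law of the labeling and the special instance with respect to the reference law of $(\Lambda,F^*)$. It obeys the formulas above, except that there is no averaging over indices chosen by the walk. Its second moment is therefore multiplied by at most

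- $2(1+K_1/t)\le4$ at a left turn;
- $2K_0$ at a hidden right turn;
- $2$ at an exposed right turn.

The leaf $e$ contributes its own second moment. At most one leaf type has special progress strictly between $0$ and $g$, and only this type can have second moment above $6$. Consequently $\mathbb E_{\rm ref}(\ell^*)^2\le2g\,12^S$. Moreover, $\ell^*$ vanishes outside the event $\mathcal O$ that $F^*$ has the progress prescribed for $e$ by the $j$th labeling.

*The cell is spread out.* In the reference experiment, condition on $\Lambda$ and on the steps of each route up to its progress. This fixes $P$. We claim that, for every cell $\kappa_0$,
$$\Pr[\mathcal O\text{ and }\kappa=\kappa_0]\le\frac1{t^{a+1}w_a}=\frac1{wt^{S+1}}. \tag{7}$$

Suppose first that the role is in a gate. Its time is $(e-1)g+1\ge j+2$, so the special instance of leaf $e-1$ is false. The right turn at the lowest common ancestor of $e-1$ and $e$ is then hidden. Hence the walk reaches any given instance with probability at most $t^{-a-1}$. On $\mathcal O$, the progress of $F^*$ is zero, and the index of the couple is still uniform in $[w_a]$. This proves (7).

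Suppose next that the role is in step $i\ge2$. On $\mathcal O$, the progress of $F^*$ is at most $i-2$. The node of $\kappa$ does not occur in these steps. So, given $F^*$, the cell is uniform among $w_at$ cells of a maze.

It remains to show that any given maze of the role's slot is reached with probability at most $t^{-a}$. At each turn, condition on the earlier choices, and at a right turn also on $u$. The $t$ equally likely child copies have the same velocity and different entry positions. By Lemma 3.1(3), at most one of them has a lock in the given maze below it. This proves (7) in the second case.

By (7), $\mathbb E_{\rm ref}[\mathbf 1_{\mathcal O}\,\iota_P(\kappa)]\le C/(wt^{S+1})$. The lemma follows by applying Cauchy–Schwarz to $\mathbb E_{\rm ref}\big[\ell^*\,\mathbf 1_{\mathcal O}\sqrt{\iota_P(\kappa)}\big]$. ∎

### 4.3 Completing the Proof

**Theorem 4.3.** *For every $A$ there is $\beta_A\in(0,1]$ such that the following holds for all $A$-admissible $(n,k,\epsilon)$ with $\lambda$ sufficiently large. There are integers $4\le H\le k$ and $L\le7H/(4\epsilon)$ with this property. Let Alice and Bob hold disjoint edge sets on $n$ nodes, with weights in $\{1,H\}$. Every public-coin protocol that distinguishes $\operatorname{dist}(s,s')=L$ from $\operatorname{dist}(s,s')\ge L+2H$, with error at most $1/3$ and at most $n^{1+1/k}$ bits, has more than $\beta_Ak/\epsilon$ messages.*

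*Proof.* By (1), $r=gc^J-1=\Omega(k/\epsilon)$. Suppose that a protocol has $r$ messages and uses at most $C=n\Gamma$ bits. By Lemmas 3.2 and 3.3, its acceptance probabilities for the $r$th and $(r+1)$st labelings differ by at least $0.3$. Fix the public coins so that this remains true.

*Information per cell.* Let $P$ be a set of disjoint pairs. Under $\mathcal D_P$, generate each unplanted couple in two stages. First choose a uniform subset of $[\sigma]$ of size $\sigma/2$, called its *switch*. Then draw Alice's value from this subset and Bob's from its complement.

Let $W$ consist of all switches and the values of all planted pairs. Given $W$, the cell values $Z_\kappa$ are independent. Order the cells by time, breaking ties in a fixed way, and put
$$\iota_P(\kappa)=I(\Pi;Z_\kappa\mid W,Z_{<\kappa}).$$
By the chain rule, $\sum_\kappa\iota_P(\kappa)\le C$. If the pairs of $P$ are not disjoint, put $\iota_P=0$.

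*Restricting to the special cells.* Fix the labelings and a choice of node-disjoint routes. Let $W_0$ consist of the values on $P_0$ and the switches of the unplanted couples that are not special. Given $W_0$, each player can sample his or her nonspecial cells privately. We obtain a private-coin protocol whose inputs $(X_i,Y_i)$ are the values in the blocks $E_i$.

The last block contains no couple. Hence $\mathcal D_{P_r}$ and $\mathcal D_{P_{r+1}}$ induce exactly $\mathcal H_r$ and $\mathcal H_{r+1}$. To apply Lemma 4.1, we bound the average of $\theta_i$ over $W_0$.

Let $R_i$ be the set of cells in the blocks after $E_i$. They all come after the cells of $E_i$ in our order. Under $\mathcal D_{P_{i-1}}$, the chain rule and monotonicity give
$$I(\Pi;Z_{R_i}\mid W,Z_{E_i})\le\sum_{\kappa\in R_i}\iota_{P_{i-1}}(\kappa).$$
Resample the cells of $R_i$ while keeping their switches. By Pinsker's inequality, this changes the law of the transcript by at most $\sum_{\kappa\in R_i}\sqrt{2\iota_{P_{i-1}}(\kappa)}$ in expectation.

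The experiment defining $\theta_i$ differs from this one only in that unplanted special couples have independent uniform values. For a couple in $E_i$, the two laws are at distance $1/\sigma$. For a later couple, consider its two original and two resampled values. In both experiments these four values are distinct with probability at least $1-6/\sigma$, and are then uniform among distinct quadruples. So the experiments are at distance at most $6N/\sigma$, and
$$\mathbb E_{W_0}\theta_i\le\frac{6N}\sigma+\sum_{\kappa\in R_i}\sqrt{2\iota_{P_{i-1}}(\kappa)} .$$

*Averaging.* Apply Lemma 4.1 with $\delta=1/(100(r+1))$, and note that $r+1\le N/2$. Average over the labelings and routes, using Lemma 4.2 with $j=i-1$. Routes meet with probability at most $0.01$. The difference in acceptance probabilities is therefore at most
$$0.01+0.04+50N^2\left(\frac{6N}\sigma+2N\sqrt{\frac{4g\,12^SC}{wt^{S+1}}}\right).$$
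The term containing $\sigma$ contributes $0.03$. For the last term, use $w\ge n/(2Z)$, inequality (2), and $N\le3^S\Gamma$. Its square is at most
$$2^{O(S^3)}N^{11}\,\Gamma\,t^{-0.9}\le2^{O(S^3)}\Gamma^{-6}\le\Gamma^{-5}.$$
The total is less than $0.3$, a contradiction. ∎

## 5 Lower Bound in the CONGEST Model

We first restate Theorem 4.3 with room for the losses in our simulations. For $A$-admissible $(n,k,\epsilon)$, put
$$\rho=\lfloor\beta_{2A}\,k/(60\epsilon)\rfloor .$$
Then $\rho=\Omega(k/\epsilon)$ and $1\le\rho\le k\lambda^A\le\Gamma^{3/2}$.

**Lemma 5.1.** *Let $n^{0.45}\le n'\le n$. The problem of Theorem 4.3 with parameters $(n',k/20,\epsilon)$ has no protocol with error at most $1/3$, at most $2\rho+1$ messages, and at most $n'\Gamma^9$ bits.*

*Proof.* The new value of $\lambda$ is at least $\lambda/20\ge\sqrt\lambda$, and $k/20\le\log n'/\log\log n'$. So the new parameters are $2A$-admissible. Also $(n')^{20/k}\ge\Gamma^9$ and $2\rho+1\le\beta_{2A}k/(20\epsilon)$. ∎

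The simulation below follows the moving-cut method of [DHK+12]. The observation that a large diameter limits the number of messages in such a simulation is due to Nanongkai, Das Sarma, and Pandurangan [NDP11].

**Theorem 5.2.** *Let $(n,k,\epsilon)$ be $A$-admissible with $\lambda$ sufficiently large, and let $5\le D\le n^{1/2+1/k}$. Every randomized CONGEST algorithm that $(1+\epsilon)$-approximates the distance between two given nodes needs $\Omega(kD/\epsilon)$ rounds on some $n$-node weighted undirected network whose hop diameter is at most $D$ and is $\Theta(D)$.*

*Proof.* Put $R=\lfloor(D-2)/3\rfloor$, $T=\rho R$, $\ell=2T+2R$, and $n'=\lfloor n/(3\ell)\rfloor$. Then $n'\ge n/(7\rho D)\ge n^{0.45}$. Take an instance of the problem in Lemma 5.1.

*The network.* Replace each of its $n'$ nodes by a *wire*, a path with positions $0,\dots,\ell$ and unit weights. Place Alice's edges between the ends at position $0$, and Bob's between the ends at position $\ell$. Multiply the weights of these edges by $2n$.

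At every position divisible by $R$, add a *hub* adjacent to all wire nodes at that position. Join each of the $2\rho+3$ hubs to a common center by its own path of $R$ edges. So far there are at most $n$ nodes, and we attach leaves to the center to reach $n$. All edges introduced in this paragraph have weight $2n(L+2H)$.

The hop diameter lies between $R$ and $3R+2\le D$. Consider the distance between the ends at position $0$ of the wires of $s$ and $s'$. It is at most $2nL+n$ in one case and at least $2n(L+2H)$ in the other. As $\epsilon L\le7H/4$ and $H\ge4$, a $(1+\epsilon)$-approximation separates the two cases.

*The simulation.* Suppose that the algorithm takes at most $T$ rounds. Let *column* $i$ consist of the wire nodes at position $i$ and their hub, if there is one. The remaining nodes form the *core*. Alice owns the hubs in columns up to $\ell/2$, and Bob owns the others.

After round $j$, Alice will know the states of columns $0,\dots,\ell-1-j$, and Bob those of columns $j+1,\dots,\ell$. This holds for $j=0$. For $j\le T$, each player's range includes the hubs that the player owns. To advance by one round, a player needs only the messages sent from the core to the hubs in his or her range.

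Divide the execution into $\rho$ phases of $R$ rounds. Both players will know the state of the core at the start of each phase. Different hubs are $2R$ edges apart through the core. So the messages that a hub receives from the core during a phase depend only on that starting state and on the hub's own earlier messages. Each player can therefore simulate the whole phase alone.

At the end of the phase, the players exchange the messages that their own hubs sent into the core. Both can then update the state of the core. After the last phase, Alice announces the answer.

The protocol has $2\rho+1$ messages. Its number of bits is
$$O(\rho^2D\log n)=n'\cdot O\big(\rho^3(D^2/n)\log n\big)=n'\cdot O(\Gamma^{7.5}),$$
which contradicts Lemma 5.1. Thus more than $T=\Omega(kD/\epsilon)$ rounds are needed. ∎

## 6 Lower Bounds in Other Settings

### 6.1 Streaming

A multipass streaming algorithm reads the weighted edges several times, in an order chosen by an adversary. We measure its space in words of $O(\log n)$ bits.

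**Theorem 6.1.** *Let $(n,k,\epsilon)$ be $A$-admissible with $\lambda$ sufficiently large. Every randomized streaming algorithm that $(1+\epsilon)$-approximates the distance between two given nodes with $n^{1+1/k}$ words needs $\Omega(k/\epsilon)$ passes. This holds for insertion-only streams of undirected graphs with two integer weights, both at most $k$.*

*Proof.* Present Alice's edges before Bob's. The players simulate $\rho$ passes by sending the memory back and forth and then announcing the answer. This takes at most $2\rho$ messages and $O(\rho n\Gamma\log n)\le n\Gamma^9$ bits. Apply Lemma 5.1 with $n'=n$. ∎

For space $n\log^Cn$ with constant $C\ge1$, take $k=\log n/(C\log\log n)$ or $k=\log^{1-\gamma}n$. These choices give the two semi-streaming bounds stated in the abstract.

### 6.2 Broadcast Congested Clique

In this model, each node knows its incident input edges and announces one $O(\log n)$-bit message to all nodes per round.

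**Theorem 6.2.** *Let $(n,k,\epsilon)$ be $A$-admissible with $\lambda$ sufficiently large. In the broadcast congested clique, a randomized $(1+\epsilon)$-approximation of the distance between two given nodes of a weighted undirected graph needs $\Omega(k/\epsilon)$ rounds.*

*Proof.* Take $n'=\lfloor n/2\rfloor$. Use the wires and scaled weights from Theorem 5.2, with one edge per wire and no hubs. Add an isolated node if $n$ is odd. Each player simulates one end of every wire and forwards the announcements of these nodes. Simulating $\rho$ rounds and stating the answer takes $2\rho+1$ messages and $O(\rho n\log n)$ bits, contradicting Lemma 5.1. ∎

This argument does not apply to the congested clique considered in [HKN16], where a node may send different messages to different nodes.

## 7 Conclusion and Open Problems

We showed that, in the admissible range, $(1+\epsilon)$-approximate SSSP costs $\Omega(k/\epsilon)$ times the diameter for diameters up to $n^{1/2+1/k}$. In the worst case, the subpolynomial overhead of [HKN16] can therefore not be reduced to a constant. Nor can it be reduced to a sum $O(1/\epsilon)+\operatorname{polylog} n$.

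Our distributed bound exceeds $\sqrt n$ only when $D$ is at least about $\epsilon\sqrt n/k$. We do not know whether $O(\sqrt n)$ rounds suffice for a constant-factor approximation on networks of polylogarithmic diameter. The streaming construction relies on heavy gate edges, and it would be interesting to obtain the product $k/\epsilon$ for unweighted graphs. Finally, for $\epsilon=1/\operatorname{polylog} n$ we obtain the factor $\log^{1-\gamma}n$ only. Can it be raised to $\log n/\log\log n$?

## Appendix A: An Upper Bound Linear in $D/\epsilon$

The following is the algorithm of [AHS25], run on the overlay network of [HKN16]. We include it for comparison with Theorem 5.2.

**Proposition A.1.** *For every integer $1\le k\le\log n$ and $1/n\le\epsilon\le1$, $(1+\epsilon)$-approximate SSSP can be solved with high probability in $O(k^2D/\epsilon)+n^{1/2+1/(2k)}\operatorname{poly}(\epsilon^{-1}\log n)$ CONGEST rounds.*

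*Proof.* By [HKN16, Theorem 4.1], in $O(D)+\sqrt n\operatorname{poly}(\epsilon^{-1}\log n)$ rounds one can compute a weighted overlay graph on $n_0=\tilde O(\sqrt n/\epsilon)$ centers, including the source. Each center knows its overlay edges. Once $(1+\epsilon/3)$-approximate overlay distances from the source are known to all nodes, each node can compute a $(1+\epsilon)$-approximation of its own distance.

Announcing $M$ words to all nodes takes $O(M+D)$ rounds. First compute and announce a $(2k-1)$-spanner of the overlay by the algorithm of [BS07]. It has $O(k)$ phases, in each of which a center announces $\tilde O(n_0^{1/k})$ words with high probability. From now on consider only the component of the source.

Put $\zeta=n^{1/(2k)}$ and $R=\lceil36k^2/\epsilon\rceil$. Give each overlay edge importance $1$, and repeat the following $R$ times.

1. Sample each edge independently, with probability $C\zeta Rn_0\ln n$ times its share of the total importance, capped at $1$. Here $C$ is a large constant. Announce the sample.
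2. Locally compute the distances $\phi$ from the source in the union of the spanner and the sample.
3. Call an edge $\{u,v\}$ *violated* if $|\phi(u)-\phi(v)|$ exceeds its weight. Multiply the importance of every violated edge by $\zeta$.

No sampled edge is violated, and $\phi$ is determined by one of at most $n^{n_0}$ trees. By a union bound over these trees, the violated edges carry at most a $1/(\zeta R)$ share of the importance, with high probability.

The total importance thus stays below $e\,n_0^2\le n^3$. Hence each edge is violated at most $6k$ times. By the spanner property, $|\phi(u)-\phi(v)|$ never exceeds $2k$ times the weight of the edge. So the average of the $R$ functions $\phi$ changes along every edge by at most $1+12k^2/R\le1+\epsilon/3$ times its weight. It never underestimates a distance, so it is the required approximation.

Each iteration takes $O(D)+\tilde O(\zeta Rn_0)$ rounds, which gives the stated bound. ∎
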